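# State-dependent scheduling saves at most a bandwidth factor of order $n$ in LQG control over token buckets of fixed depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout approaches choose transmission instants and input values online in order to improve on a periodic schedule. We bound how much bandwidth this can save. We consider unconstrained linear plants of order $n$ with measured state, nondegenerate Gaussian noise and a positive definite quadratic cost, driven by a zero-order hold or by scheduled set-to-zero actuators. Suppose that a policy respects a token bucket that stores $d$ transmissions. Then a periodic schedule attains its average cost within a factor $1+\varepsilon$, once the rate and size of the bucket are multiplied by $C_\varepsilon(n+\log 2d)\log 2d$. The constant depends only on $\varepsilon$. For fixed $d$ this factor is linear in $n$, and examples for both actuator types show that linear growth is necessary. The schedule comes with periodic quadratic terminal costs, so that an MPC with horizon one inherits the guarantee. For policies with only an average rate constraint, we obtain the factor $C_\varepsilon n\log 2\Theta$, provided that some fixed schedule of the same rate costs at most $\Theta$ times as much.

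## 1 Introduction

When a controller reaches its actuators through a shared network, it must decide both what to send and when to send it. Rollout approaches [2, 3] make these decisions by model predictive control (MPC), with a periodic base schedule supplying the terminal ingredients. Their complexity grows exponentially with the horizon. Wildhagen and Allgöwer [1] showed that periodically time-varying terminal ingredients guarantee convergence for every horizon, including horizon one, in token bucket networks and in actuator scheduling. This raises the question of how far such a simple design can be from the best possible co-design.

Most performance results point in the other direction. Rollout schemes are no worse than periodic control, and are strictly better under further conditions [2, 4, 5]. Limits on the improvement are known in particular settings. For integrators whose error is reset at each sample, the gain is at most three [6, 7]. For the sensor channel, event triggering cannot improve the optimal periodic $\ell_2$ gain at a smaller rate [8]. Fixed sparse actuator schedules can approximate the controllability Gramian [9], but there the comparison is with full actuation. We know of no earlier bound on the bandwidth saved by state-dependent actuation that is uniform over all plants of a given order.

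In this paper, we prove such a bound for unconstrained linear plants with state measurement, nondegenerate Gaussian noise and quadratic cost. Under a token bucket of depth $d$, the saving at cost tolerance $1+\varepsilon$ is at most $C_\varepsilon(n+\log2d)\log2d$ (Theorem 1). The bound does not depend on the plant matrices, the weights, the number of inputs or the token rate. For fixed $d\ge2$, the order $n$ is exact (Theorems 3 and 4). With this extra bandwidth, a horizon-one MPC of the type proposed in [1] is therefore within $1+\varepsilon$ of every causal co-design. Theorem 2 treats triggering rules that respect no bucket.

The idea is to simulate the given policy offline, reserve all transmissions of the simulated runs, and represent the true state as a linear combination of the simulated states. Similar representations are used in data-driven control [10]. Each run, however, contains its own noise, which is correlated with its schedule. We remove this noise with a chain of independent ensembles and a small-gain argument. To carry the state over an infinite horizon, we combine spectral sparsification [11, 12] with importance sampling, in the spirit of unbiased subsampled regression [13].

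Section 2 introduces the setup and the MPC. Section 3 proves the upper bounds, Section 4 shows their sharpness in $n$, and Section 5 concludes.

For symmetric matrices, $\le$ is the semidefinite order. We write $|x|_P^2=x^\top Px$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $X^\dagger$ for the pseudoinverse. Logarithms are to base two. The constant $C$ and those in $O(\cdot)$ are absolute, while $C_\eta,c_\eta>0$ depend only on $\eta$. Their values may change from line to line.

## 2 MPC with a periodic base schedule

### 2.1 Setup

Consider the plant and stage cost

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \ell(x,u)=|x|_Q^2+|u|_R^2,$$

where $x(k)\in\mathbb R^n$, the $w(k)$ are independent $\mathcal N(0,W)$, and $Q,R,W>0$. We take $x(0)=0$ and $u(-1)=0$. A *schedule* $S=(S_k)$ lists the actuators that receive a transmission at each time. We treat both actuator types of [1].

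- **(H)** There is one zero-order hold actuator, and $u(k)=u(k-1)$ if $S_k=\emptyset$.
- **(Z)** The input consists of $M$ blocks, and block $j$ of $u(k)$ is zero if $j\notin S_k$.

An input that obeys the respective rule is *carried* by $S$. A linear combination of inputs is carried by the union of their schedules.

A *policy* chooses $S_k$ and $u(k)$ as measurable functions of $x(0),\dots,x(k)$ and of a random seed independent of the noise. Its *cost* and *rate* are

$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(x(k),u(k)),\qquad \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|S_k|.$$

A token bucket has the level $\beta(k+1)=\min\{\beta(k)+g-c|S_k|,b\}$, with $\beta(0)=b$. Let $r=g/c$, and call $d=b/c$ the *depth*. Unrolling the recursion shows that the level stays nonnegative if and only if every $\tau$ consecutive steps contain at most $d+r\tau$ transmissions. We then call the schedule *$(r,d)$-admissible*. The buckets in [1] satisfy $r\le1\le d$. The actuator scheduling problem of [1, 3] is case (Z) with $|S_k|=1$, so its schedules are $(1,1)$-admissible.

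### 2.2 Terminal ingredients and performance

Let $\chi=(x,u_s)$, where $u_s$ is the previous input. Put $f(\chi,u)=(Ax+Bu,u)$ and $\tilde W=\operatorname{diag}(W,0)$.

**Definition 1.** A *base schedule with cost bound $\bar J$* is a deterministic $H$-periodic schedule $\bar S$, together with $H$-periodic matrices $P_k>0$ and $K_k$, such that $u=K_k\chi$ obeys the actuator rule for $\bar S_k$ and, for all $\chi$ and $k$,

$$\ell(x,K_k\chi)+|f(\chi,K_k\chi)|^2_{P_{k+1}}\le|\chi|^2_{P_k},\qquad \frac1H\sum_{k=1}^H\operatorname{tr}(P_k\tilde W)\le\bar J.\tag{1}$$

The first inequality is the decrease condition that [1] expresses by linear matrix inequalities. We allow any period and any transmission pattern within it.

Suppose that $\bar S$ respects a given bucket, with levels $\bar\beta(k)$. The MPC with horizon $N\ge1$ operates as follows at time $k$.

1. Consider all $N$-step schedules that keep the bucket level nonnegative and end at a level of at least $\bar\beta(k+N)$.
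2. For each of them, minimize the expected sum of the $N$ stage costs and $|\chi(k+N)|^2_{P_{k+N}}$ over causal inputs, by a Riccati recursion.
3. Apply the first transmission decision and input of the best one.

For $N=1$ the noise only adds a constant, so this is a nominal MPC as in [1]. The following is the usual rollout argument, cf. [2].

**Lemma 1.** The MPC is always feasible, and its cost is at most $\bar J$.

*Proof.* Initially, $\bar S$ is feasible. Since the bucket dynamics are monotone in $\beta$, the shifted optimal schedule followed by $\bar S_{k+N}$ is feasible at time $k+1$. Use with it the shifted feedback followed by $K_{k+N}$. By (1), the optimal values satisfy

$$\mathbb E\,\ell(x(k),u(k))+\mathbb EV^*(k+1)\le\mathbb EV^*(k)+\operatorname{tr}(P_{k+N+1}\tilde W).$$

Summing over $k$ proves the claim. ∎

Next, we reduce the search for a base schedule to a finite-horizon problem. Periodic approximation results of this kind are known in sensor scheduling [14]. Divide time into *frames* of $L$ steps. In case (H), a schedule is *framed* if it transmits at the first step of each frame. In case (Z), every schedule is framed.

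**Lemma 2.** Let $\eta\in(0,1/4]$ and $J',\rho>0$. Suppose that for arbitrarily large $T$ there is a random framed schedule on $T$ frames, independent of the noise, with at most $TL\rho$ expected transmissions. Suppose that it carries causal inputs with expected total cost at most $TLJ'$. Then there is a base schedule with cost bound $(1+O(\eta))J'$ and rate at most $3\rho/\eta$. Its period consists of consecutive frames of one realization.

*Proof.* For a fixed schedule, the optimal total cost is $\sum_{k=1}^{TL}\operatorname{tr}(P_k\tilde W)$, where $P_k$ solves the Riccati recursion with $P_{TL}=0$. If frame $i$ has $s_i$ transmissions, give it the weight

$$\frac1{J'}\sum_{k=iL+1}^{(i+1)L}\operatorname{tr}(P_k\tilde W)+\frac{\eta s_i}{\rho}.$$

Fix a realization whose total weight is at most $(1+\eta)TL$. Since it is framed, $P_{iL}=\operatorname{diag}(\bar P_i,0)$.

Call $i\in\{1,\dots,T-1\}$ *good* if $\operatorname{tr}(\bar P_iW)\le2LJ'/\eta$. At most $\eta T$ of these indices are not good. The good matrices lie in a compact set that does not depend on $T$. Split this set into $K_0$ classes, within each of which $(1+\eta)(\bar P-\bar P')\le\eta Q$.

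Take the first good index $i$ and the last good index $i'$ of the same class, and select the frames $i,\dots,i'-1$. Repeat from the next good index after $i'$. This ends after at most $K_0$ rounds and leaves at most $1+\eta T+K_0$ frames unselected. For large $T$, some nonempty selected interval therefore has average weight at most $(1+\eta)L/(1-2\eta)$.

Repeat this interval periodically, with its Riccati gains $K_k$ and the matrices

$$\hat P_k=(1+\eta)P_k+\operatorname{diag}(0,\eta R),\qquad iL<k\le i'L.$$

They are positive definite because $P_k\ge\operatorname{diag}(Q,0)$. For $iL\le k<i'L$,

$$\ell(x,K_k\chi)+|f(\chi,K_k\chi)|^2_{\hat P_{k+1}}=(1+\eta)|\chi|^2_{P_k}-\eta|x|_Q^2.$$

For $k>iL$, this is at most $|\chi|^2_{\hat P_k}$. For $k=iL$, it is at most $|\chi|^2_{\hat P_{i'L}}$, since $i$ and $i'$ share a class. The cost and rate bounds follow from the bound on the average weight. ∎

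## 3 From state-dependent to periodic schedules

Throughout this section, fix $\eta\in(0,1/20]$ and a policy with cost $J<\infty$ and rate at most $r\in(0,1]$. Note that $J>0$.

### 3.1 Segments and runs

We first show that a Gaussian matrix cannot be cancelled by altering a few of its columns.

**Lemma 3.** There is a $\delta\in(0,1)$, depending only on $\eta$, with the following property. Let $\nu\ge C_\eta n$ and $p\le n$. Let $G\in\mathbb R^{p\times\nu}$ be standard Gaussian, let $Y_0\in\mathbb R^{p\times\nu}$ and $X\in\mathbb R^{n\times\nu}$ be fixed, and let $\Pi$ be the orthogonal projector onto the row space of $X$. With probability at least $1-\exp(-c_\eta\nu)$, every $Y$ that differs from $Y_0+G$ in at most $\delta\nu$ columns satisfies

$$Y(I-\Pi)Y^\top\ge(1-\eta/2)\nu I.$$

*Proof.* For a standard Gaussian $p\times\nu'$ matrix with $p\le\nu'$, each of the bounds

$$s_{\min}\ge\sqrt{\nu'}-\sqrt p-t,\qquad s_{\max}\le\sqrt{\nu'}+\sqrt p+t\tag{2}$$

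on the singular values fails with probability at most $\exp(-t^2/2)$ [15, Theorem II.13].

Fix a set of $\nu-\lfloor\delta\nu\rfloor$ columns, and let $Y=Y_0+G$ on this set. For a unit vector $\psi$, the norm of $\psi^\top Y(I-\Pi)$ is the distance from $\psi^\top Y$ to the row space of $X$. This distance can only decrease if we restrict to the fixed columns and also project out the rows of $Y_0$. What remains is $|\psi^\top G'|$, where $G'$ is standard Gaussian with $\nu'\ge(1-\delta)\nu-2n$ columns.

Take $t=\eta\sqrt\nu/8$. If $\delta$ and $n/\nu$ are small, (2) gives $s_{\min}(G')\ge(1-\eta/4)\sqrt\nu$, except with probability $\exp(-\eta^2\nu/128)$. For small $\delta$, there are at most $\exp(\eta^2\nu/256)$ column sets, and a union bound finishes the proof. ∎

Let $L\ge1$, and draw $\theta$ uniformly from $\{0,\dots,T_0-1\}$, independently of the closed loop. A *segment* is the closed loop during the $L$ steps starting at $\theta$. Its initial and final states are $x_0$ and $x_L$. Its *output* $z$ stacks $Q^{1/2}x(k)$ and $R^{1/2}u(k)$ over these steps, so that $|z|^2$ is its cost. Put $y=(x_L,z)$ and $\Sigma=\mathbb Ex_0x_0^\top$.

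We choose $T_0$ such that each position of the segment has at most $2r$ expected transmissions and

$$\Sigma>0,\qquad \mathbb E|z|^2\le(1+\eta)LJ,\qquad \mathbb Ex_Lx_L^\top\le\Sigma+\eta W.\tag{3}$$

All requirements but the last hold for every large $T_0$. For the last one, note that

$$\mathbb Ex_Lx_L^\top-\Sigma\le\frac1{T_0}\sum_{k=T_0}^{T_0+L-1}\mathbb Ex(k)x(k)^\top.$$

Since $J<\infty$, the sum is bounded along a subsequence of values of $T_0$.

Now take two segments that share $\theta$, the seed and the past noise, but have independent future noise. Their difference, divided by $\sqrt2$, is called a *run*. It is a trajectory of the plant that starts at zero and is driven by $\mathcal N(0,W)$ noise independent of the past. Its schedule is the union of the two schedules, where in case (H) the first input is arbitrary. Let $D_x$ be the second moment matrix of its final state and $D_z$ its expected cost. Then $D_x\ge W$ and $D_z\le(1+\eta)LJ$.

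Split the $L$ steps into *cells* $j=0,\dots,q-1$, each of length at most

$$h=1+\lfloor\delta/(8r)\rfloor.$$

The probability that a run transmits in a given cell after its first step is at most $4r(h-1)\le\delta/2$.

### 3.2 Superposition of runs

Let $v_j$ and $\zeta_j$ be the final state and output produced in cell $j$ by the noise of that cell alone, with zero initial state and input. Put $\sigma^2=\sum_j\mathbb E|\zeta_j|^2$. At the end of cell $j$, we use state coordinates in which $v_j$ has covariance $I$.

A *jump trajectory for* $a=(a_0,\dots,a_{q-1})$ starts at zero and is noise-free within each cell, and $a_j$ is added to its state at the end of cell $j$. Suppose that the inputs of a jump trajectory for $a=v$ are applied to the true plant. The final states then agree, and the outputs differ by $(\zeta_j)$. If the inputs in cell $j$ depend on the noise only through $v_0,\dots,v_{j-1}$, orthogonality gives

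$$\mathbb E(\text{true cost})=\mathbb E(\text{cost of the jump trajectory})+\sigma^2.\tag{4}$$

An *ensemble* consists of $\nu\ge C_\eta n$ independent runs, stored as the columns of matrices. For cell $j$, the matrix $X_j$ contains the initial states, $U_j$ the inputs and $Z_j$ the outputs. The matrices $V_j$ and $\Xi_j$ contain the runs' own $v_j$ and $\zeta_j$, and $X_q$ contains the final states. Let $\Pi_j=X_j^\dagger X_j$ and $\kappa=1/((1-\eta)\nu)$. Define the event

$$E_j=\{X_{j+1}(I-\Pi_j)X_{j+1}^\top\ge\kappa^{-1}I\}.$$

By Hoeffding's inequality, at most $\delta\nu$ runs transmit in cell $j$ after its first step, except with probability $\exp(-\delta^2\nu/2)$. For all other runs, the columns of $X_{j+1}-V_j$ and $Z_j-\Xi_j$ are fixed linear functions of the state and input at that first step. We may thus apply Lemma 3 conditionally on the past, both to $X_{j+1}$ and, after scaling, to each row of $Z_j$ that contains noise. For large $C_\eta$, this gives

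$$\mathbb P(E_j^c)\le2\exp(-c_\eta\nu),\qquad \sum_j\mathbb E\|Z_j(I-\Pi_j)\|_F^2\ge\sigma^2/\kappa.\tag{5}$$

We also take $C_\eta$ so large that $\kappa n$ and $\mathbb P(E_j^c)$ are at most $\eta^2/4$.

Given $a$, define coefficients by

$$\lambda_0=0,\qquad\lambda_{j+1}=\Pi_{j+1}\lambda_j+\mathbf 1_{E_j}X_{j+1}^\dagger a_j,$$

and write $\lambda_j=\Gamma_ja$. The matrix $\Gamma_j$ depends only on $X_0,\dots,X_j$ and acts only on $a_0,\dots,a_{j-1}$. Define two residual operators by

$$(\mathcal Ra)_j=-V_j\lambda_j,\qquad(\mathcal Fa)_j=\mathbf 1_{E_j^c}a_j.$$

**Lemma 4.** The following statements hold.

1. $\Gamma_j\Gamma_j^\top\le\kappa\Pi_j$ for every realization.
2. The inputs $U_j\lambda_j$ generate a jump trajectory for $a-\mathcal Ra-\mathcal Fa$, with outputs $(Z_j-\Xi_j)\lambda_j$ and final state $X_q\lambda_q$. They are carried by the union of the schedules of the runs and, in case (H), the first steps of the cells.
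3. Let $a$ be independent of the ensemble, with $\mathbb Eaa^\top\le s^2I$. Then $\mathcal Ra$ and $\mathcal Fa$ each have second moment at most $s^2\eta^2I/4$. The final state has second moment at most $s^2D_x/(1-\eta)$, and the expected cost is at most $s^2((1+4\eta)D_z-\sigma^2)$.

*Proof.* We prove the first statement by induction. On $E_j$, with $X=X_{j+1}$,

$$\Gamma_{j+1}\Gamma_{j+1}^\top=X^\dagger(X\Gamma_j\Gamma_j^\top X^\top+I)X^{\dagger\top}\le\kappa X^\dagger XX^\top X^{\dagger\top}=\kappa\Pi_{j+1}.$$

On $E_j^c$, the claim follows from $\Gamma_{j+1}=\Pi_{j+1}\Gamma_j$.

For the second statement, the noise-free plant moves during cell $j$ from $X_j\lambda_j$ to $(X_{j+1}-V_j)\lambda_j$. Since $X_{j+1}$ has full row rank on $E_j$, we have $X_{j+1}\lambda_{j+1}=X_{j+1}\lambda_j+\mathbf 1_{E_j}a_j$. The jump is therefore $V_j\lambda_j+\mathbf 1_{E_j}a_j$, as claimed. The statement on schedules holds because $\lambda_j$ is constant within the cell.

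For the third statement, the first one gives $\mathbb E|\lambda_j|^2\le s^2\kappa n$. Given $a$, the $V_j\lambda_j$ are martingale differences with conditional covariance $|\lambda_j|^2I$. This bounds $\mathcal Ra$. The bound on $\mathcal Fa$ follows from $\mathbb E\mathcal F\mathcal F^\top\le\eta^2I/4$. The final state has second moment at most $s^2\kappa\,\mathbb EX_qX_q^\top=s^2D_x/(1-\eta)$.

With $D'=D_z/(1-\eta)$, (5) yields $\sigma^2\le D'$ and

$$\sum_j\mathbb E|Z_j\lambda_j|^2\le s^2\kappa\sum_j\mathbb E\|Z_j\Pi_j\|_F^2\le s^2(D'-\sigma^2).$$

Moreover, $\sum_j\mathbb E|\Xi_j\lambda_j|^2\le s^2\eta^2\sigma^2$. By Minkowski's inequality, the expected cost is at most

$$s^2\big(\sqrt{D'-\sigma^2}+\eta\sigma\big)^2\le s^2\big((1+2\eta)D'-\sigma^2\big)\le s^2\big((1+4\eta)D_z-\sigma^2\big).\qquad∎$$

### 3.3 Rejecting the noise within a frame

One ensemble leaves a residual. We pass it through further ensembles until it is small in operator norm, and then remove it exactly. Put $\alpha_0=(1+4\eta)(1-\eta)^{-6}\le2$.

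**Lemma 5.** Let $K=\lceil\log(32q/\eta)\rceil$ and $\nu=\lceil C_\eta(n+\log2q)\rceil$. There is a random, strictly causal linear map $\mathcal C$ from the noise of $L$ steps to the inputs, which is independent of that noise and takes finitely many values. Each value is carried by the schedules of $K\nu$ runs and, in case (H), the first steps of the cells. Started at zero, the plant under $\mathcal C$ has final second moment at most $\alpha_0D_x$ and expected cost at most $\alpha_0D_z$.

*Proof.* Take $K$ independent ensembles with operators $\mathcal R_1,\dots,\mathcal R_K$. Feed ensemble $p$ with $\mathcal R_{p-1}\cdots\mathcal R_1a$, and denote its coefficients by $\lambda_j^{(p)}$. Let $\mathcal R_*=\mathcal R_K\cdots\mathcal R_1$. Let $\mathcal G$ be the event that $\|\mathcal R_*\|\le\eta$ and that all $E_j$ hold in all ensembles. We first show $\mathbb P(\mathcal G)\ge1-\eta$.

Fix a unit vector $a$, and put $m_p=2^{1-p}\sqrt\kappa$. By Lemma 4, $|\lambda_j^{(1)}|\le m_1$. Condition on all ensembles but the $p$-th. For a unit vector $\psi$ in the range of $\Pi_j^{(p+1)}$,

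$$\psi^\top\lambda_j^{(p+1)}=\sum_{i<j}\gamma_i^\top V_i^{(p)}\lambda_i^{(p)},\qquad\sum_i|\gamma_i|^2\le\kappa,$$

where the $\gamma_i$ are fixed. Delete the terms with $|\lambda_i^{(p)}|>m_p$. The resulting martingale has conditionally Gaussian increments with total conditional variance at most $\kappa m_p^2$. It exceeds $m_p/4$ with probability at most $\exp(-1/(32\kappa))$.

The unit sphere of a space of dimension at most $n$ has a $1/2$-net of at most $5^n$ points. The norm of a vector in this space is at most twice its largest inner product with a net point. Hence $\max_j|\lambda^{(p)}_j|\le m_p$ implies $\max_j|\lambda^{(p+1)}_j|\le m_{p+1}$, except on an event of probability $q5^n\exp(-1/(32\kappa))$.

Apply this for every $p<K$ and for every $a$ in a $1/2$-net of each of the $q$ coordinate blocks. By (2), we also have $\|V_j^{(K)}\|\le3\sqrt\nu$ except with probability $\exp(-\nu/2)$. If none of these exceptions occurs, every $n\times n$ block of $\mathcal R_*$ has norm at most $6\sqrt\nu\,m_K\le2^{5-K}$, so that $\|\mathcal R_*\|\le q2^{5-K}\le\eta$. Thus, for large $C_\eta$,

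$$\mathbb P(\mathcal G^c)\le Kq^225^n\exp\Big(-\frac1{32\kappa}\Big)+q\exp(-\nu/2)+2Kq\exp(-c_\eta\nu)\le\eta.$$

Let $\mathcal T_xa$ and $\mathcal T_za$ be the final state and output of the sum of the $K$ jump trajectories. Take $a$ standard Gaussian and independent of the ensembles. The signal fed to ensemble $p$ is then independent of that ensemble, and has second moment at most $\eta^{2(p-1)}I$. Lemma 4 and Minkowski's inequality give

$$\mathbb E\mathcal T_x\mathcal T_x^\top\le\frac{D_x}{(1-\eta)^3},\qquad\mathbb E\|\mathcal T_z\|_F^2\le\frac{(1+4\eta)D_z-\sigma^2}{(1-\eta)^2}.$$

Now draw the ensembles conditionally on $\mathcal G$, which multiplies these bounds by at most $(1-\eta)^{-1}$. On $\mathcal G$, the jumps telescope to $a-\mathcal R_*a$. Choose $a=(I-\mathcal R_*)^{-1}v$, where $v$ comes from the true noise. This produces a jump trajectory for $v$. Since $\mathcal R_*$ is strictly block lower triangular, its inputs in cell $j$ depend only on $v_0,\dots,v_{j-1}$. They define $\mathcal C$. Given the ensembles, $a$ has covariance at most $(1-\eta)^{-2}I$. Together with (4), this proves both bounds.

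Finally, the mean of an integrable random vector is a finite convex combination of its values, which can be chosen outside any null set. Applying this to the conditional second moments and cost, given the ensembles, makes $\mathcal C$ finitely valued. ∎

The map $\mathcal C$ can be implemented, since past noise is recovered from the measured states.

### 3.4 Carrying the state across frames

The state at the start of a frame will be represented by a few segments. The representation must be unbiased, since a bias could accumulate along slow modes.

**Lemma 6.** Let $x(\omega)\in\mathbb R^n$ and $e(\omega)=(e_x,e_z)$, with $e_x\in\mathbb R^n$, be square-integrable random vectors. Suppose that $\mathbb Exx^\top=\Sigma>0$ and $\mathbb Eex^\top=0$. Then one can randomly select at most $Cn/\eta$ outcomes $\omega_i$ and vectors $\varphi_i$ such that $\sum_ix(\omega_i)\varphi_i^\top=I$ always holds and $\Delta=\sum_ie(\omega_i)\varphi_i^\top$ satisfies

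$$\mathbb E\Delta=0,\qquad\mathbb E\Delta_x\Sigma\Delta_x^\top\le\frac\eta6\,\mathbb Ee_xe_x^\top,\qquad\mathbb E\operatorname{tr}(\Delta_z\Sigma\Delta_z^\top)\le\frac\eta6\,\mathbb E|e_z|^2.$$

*Proof.* We may assume $\Sigma=I$. The mean of $\operatorname{diag}(xx^\top,e_xe_x^\top,|e_z|^2)$ is a finite convex combination of its values. By [12, Theorem 3], a finite sum of positive semidefinite $p\times p$ matrices can be reweighted, with $O(p)$ nonzero nonnegative weights, to lie between the sum and twice the sum. With $p=2n+1$, we obtain $O(n)$ outcomes and weights $\mu_i$ such that

$$G=\sum_i\mu_ix_ix_i^\top\ge I,\qquad\sum_i\mu_ie_{x,i}e_{x,i}^\top\le2\mathbb Ee_xe_x^\top,\qquad\sum_i\mu_i|e_{z,i}|^2\le2\mathbb E|e_z|^2.$$

Put $\varphi_i^0=\mu_iG^{-1}x_i$ and $\Delta^0=\sum_ie_i\varphi_i^{0\top}$. The matrix with columns $\sqrt{\mu_i}G^{-1}x_i$ has norm at most one. Hence $\Delta_x^0\Delta_x^{0\top}\le2\mathbb Ee_xe_x^\top$ and $\|\Delta_z^0\|_F^2\le2\mathbb E|e_z|^2$.

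Draw $s=\lceil18n/\eta\rceil$ further outcomes independently, with density $|x|^2/n$ relative to the original law. Give them the vectors $\varphi_l=nx_l/(s|x_l|^2)$, and put $\hat G=\sum_lx_l\varphi_l^\top$. Give the first outcomes the vectors $(I-\hat G)\varphi_i^0$. Then the required identity holds, and

$$\Delta=\Delta^0+\sum_{l=1}^s(e_l-\Delta^0x_l)\varphi_l^\top.$$

The summands are independent with mean $-\Delta^0/s$. Therefore $\mathbb E\Delta=0$ and

$$\mathbb E\Delta\Delta^\top\le\frac ns\,\mathbb E(e-\Delta^0x)(e-\Delta^0x)^\top=\frac ns\big(\mathbb Eee^\top+\Delta^0\Delta^{0\top}\big).$$

The claims follow from $3n/s\le\eta/6$. ∎

### 3.5 Bounds on the bandwidth saving

We can now prove the main result.

**Theorem 1.** For every $\varepsilon>0$, there is a constant $C_\varepsilon$ with the following property. In the setup of Section 2.1, in case (H) or (Z), let $0<r\le1\le d$. Suppose that a policy with almost surely $(r,d)$-admissible schedule has cost $J<\infty$. Then there is a $(\Lambda r,\Lambda d)$-admissible base schedule with cost bound $(1+\varepsilon)J$, where

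$$\Lambda=C_\varepsilon\,(n+\log2d)\log2d.$$

On the bucket $(\Lambda g,c,\Lambda b)$, the associated MPC has cost at most $(1+\varepsilon)J$ for every horizon $N\ge1$.

*Proof.* Let a frame consist of $q=\lceil d/(rh)\rceil$ cells of length $h$, so that $L=qh$. Since $\delta/8\le rh\le2$, we have $q\le C_\eta d$ and $d\le rL\le3d$. A segment therefore has at most $4d$ transmissions, and a run has at most $8d$.

Regress $y=(x_L,z)$ on the initial state of the segment:

$$F=\mathbb E[yx_0^\top]\Sigma^{-1},\qquad\bar D=\mathbb E(y-Fx_0)(y-Fx_0)^\top,\qquad\mathbb Eyy^\top=F\Sigma F^\top+\bar D.$$

Let $\bar D_x$ be the state block of $\bar D$ and $\bar D_z$ the trace of its output block. The second moment of the final state and output of a run is the expected conditional covariance of $y$ given the past, which is at most $\bar D$. Thus $\bar D_x\ge D_x\ge W$ and $\bar D_z\ge D_z$. With (3), we obtain

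$$F_x\Sigma F_x^\top\le\Sigma-(1-\eta)\bar D_x,\qquad\operatorname{tr}(F_z\Sigma F_z^\top)+\bar D_z\le(1+\eta)LJ.\tag{6}$$

Draw $\mathcal C$ as in Lemma 5, and let $y_{\mathcal C}(w)$ be its response to the noise $w$ from the zero state. For a segment $\omega$, the input $u(\omega)-\mathcal Cw(\omega)$, applied to the noise-free plant at $x_0(\omega)$, gives the response

$$y(\omega)-y_{\mathcal C}(w(\omega))=:Fx_0(\omega)+e(\omega).$$

The noise of a segment is centered and independent of $x_0$. Hence $\mathbb Eex_0^\top=0$ for each value of $\mathcal C$. Averaging also over $\mathcal C$ gives $\mathbb Ee_xe_x^\top\le2\bar D_x+2\alpha_0D_x\le6\bar D_x$, and likewise $\mathbb E|e_z|^2\le6\bar D_z$. Given $\mathcal C$, select $\omega_i$ and $\varphi_i$ by Lemma 6.

Make these draws independently for every frame. If a frame starts at the state $\xi$ and has the true noise $w$, apply the causal input

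$$\mathcal Cw+\sum_i\big(u(\omega_i)-\mathcal Cw(\omega_i)\big)\,\varphi_i^\top\xi.$$

Since $\sum_ix_0(\omega_i)\varphi_i^\top\xi=\xi$, the final state and output are

$$F\xi+\Delta\xi+y_{\mathcal C}(w).$$

The state $\xi$, the current draws and $w$ are independent, and $\Delta$ and $w$ are centered. All cross moments of the three terms therefore vanish.

Put $\alpha=\alpha_0/(1-2\eta)$, and suppose that $\mathbb E\xi\xi^\top\le\alpha\Sigma$, as is the case initially. By (6), the final state has second moment at most

$$\alpha F_x\Sigma F_x^\top+(\alpha\eta+\alpha_0)\bar D_x\le\alpha\Sigma.$$

So this bound holds at the start of every frame. The expected cost of every frame is then at most

$$\alpha\operatorname{tr}(F_z\Sigma F_z^\top)+(\alpha\eta+\alpha_0)\bar D_z\le\alpha(1+\eta)LJ=(1+O(\eta))LJ.$$

The inputs are carried by a framed schedule that depends only on the offline draws. Each of its frames has at most

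$$m_0=q+8dK\nu+4d\,Cn/\eta\le C_\eta\,d\,(n+\log2d)\log2d$$

transmissions. Lemma 2 gives a base schedule with cost bound $(1+O(\eta))J$ that consists of such frames. A window of $\tau$ steps meets at most $\tau/L+2$ frames. As $L\ge d/r$, it contains at most $(2m_0/d)(d+r\tau)$ transmissions. Choose $\eta$ small in terms of $\varepsilon$. The last statement follows from Lemma 1. ∎

**Remark 1.** In case (H) with $N=1$, the MPC compares at most two quadratic forms per step. In actuator scheduling, Theorem 1 shows that a periodic schedule with $O(C_\varepsilon n)$ actuators per step matches every adaptive choice of one actuator per step within $1+\varepsilon$, however large $M$ is.

The next result requires no bucket, and so also covers classical threshold triggers.

**Theorem 2.** In the setup of Section 2.1, let a policy have cost $J<\infty$ and rate at most $r\in(0,1]$. Suppose that some policy with a deterministic schedule has rate at most $r$ and cost at most $\Theta J$, where $\Theta\ge1$. Then, for every $\varepsilon>0$, there is a base schedule with cost bound $(1+\varepsilon)J$ and rate at most $C_\varepsilon nr\log2\Theta$.

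*Proof.* Let $L=Th$ with $T$ large. On $L$ steps, the deterministic schedule $S^\circ$ has at most $2rL$ transmissions and optimal cost at most $2L\Theta J$. Start a cell at every multiple of $h$ and at every transmission time of $S^\circ$.

The optimal controller for $S^\circ$ is linear and makes decisions only at the first steps of cells. Its inputs in cell $j$ are thus linear in $v_0,\dots,v_{j-1}$. Fed with any $a$ in place of $v$, it generates a jump trajectory for $a$. By (4), the expected cost of this trajectory is at most $2s^2L\Theta J$ whenever $\mathbb Eaa^\top\le s^2I$.

Take $K=1+\lceil\log\Theta\rceil$ independent ensembles of size $\nu=\lceil C_\eta n\rceil$. Put $a^{(0)}=v$ and $a^{(p)}=(\mathcal R_p+\mathcal F_p)a^{(p-1)}$. By Lemma 4, $a^{(p)}$ has second moment at most $\eta^{2p}I$. Feed ensemble $p$ with $a^{(p-1)}$, and the controller for $S^\circ$ with $a^{(K)}$. The sum is a causal jump trajectory for $v$. Since $\eta^{2K}\Theta\le\eta^2$, the true expected cost is at most

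$$\Big(\frac{\sqrt{(1+4\eta)D_z-\sigma^2}}{1-\eta}+\eta\sqrt{2LJ}\Big)^2+\sigma^2\le(1+O(\eta))LJ.$$

The expected number of transmissions is at most $(4K\nu+2+8/\delta)rL$. Apply Lemma 2 with frames of length $h$, and choose $\eta$ small. ∎

## 4 Sharpness for the two networked control systems

We now show that the factor $n$ in Theorem 1 is necessary, even if any constant loss in cost is accepted. Throughout, $Q=W=I$, $R=I$, the matrix $A$ is orthogonal, and each actuator has a scalar input.

**Lemma 7.** Every policy with a deterministic schedule of rate at most $\rho\in(0,n/2]$ has cost at least $n^2/(8\rho)$.

*Proof.* Let $s_k$ be the number of transmissions at times $k-\tau,\dots,k-1$. Given the past at time $k-\tau$, the state $x(k)$ is the sum of a known vector, an $\mathcal N(0,\tau I)$ vector, and a vector in a deterministic subspace of dimension at most $s_k$. Projecting out this subspace gives $\mathbb E|x(k)|^2\ge\tau(n-s_k)$. The cost is thus at least $\tau(n-\rho\tau)$. Take $\tau=\lfloor n/(2\rho)\rfloor\ge n/(4\rho)$. ∎

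**Lemma 8.** In dimension one or two, let $y_0=0$ and $y_{i+1}=y_i-s\psi_i+\xi_i$. Suppose that $|\psi_i|=1$ and $\psi_i^\top y_i\ge|y_i|/2$, and that the $\xi_i$ are independent, centered, isotropic Gaussian vectors with $\mathbb E|\xi_i|^2=s^2/64$. Then $\sup_i\mathbb E|y_i|^2\le Cs^2$.

*Proof.* From $|y_i-s\psi_i|^2\le|y_i|^2-s|y_i|+s^2$, we get $|y_{i+1}|\le\max\{|y_i|-s/4,\,2s\}+|\xi_i|$. Unrolling gives

$$|y_i|\le3s+\max_{1\le t\le i}\ \sum_{l=i-t}^{i-1}\big(|\xi_l|-s/4\big).$$

The summands have mean at most $-s/8$ and Gaussian tails of scale $s$. By Chernoff's bound, the second moments of the positive parts of these sums add up over $t$ to at most $Cs^2$. ∎

### 4.1 Token bucket network

**Theorem 3.** For every even $n$, there are a single-input plant of order $n$ in case (H) and an $(r,2)$-admissible policy, with $r=3^{-n/2}$ and cost $J$, such that the following holds. For $1\le\Lambda\le n/2$, every policy with a deterministic schedule of rate at most $\Lambda r$ has cost at least $nJ/(C\Lambda)$.

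*Proof.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and let $\mathbf 1$ be the all-ones vector. With a real input, take

$$A=\operatorname{diag}\big(\exp(2\pi\mathrm i/3^j)\big)_{j=1}^{n/2},\qquad B=(I-A)\mathbf 1.$$

The variable $y(k)=A^{-k}(x(k)-\mathbf 1u(k-1))$ satisfies

$$y(k+1)=y(k)-\big(u(k)-u(k-1)\big)A^{-k}\mathbf 1+A^{-k-1}w(k).$$

Let $c=3^{n/2}$ and $s=8\sqrt{2c}$. The policy switches $u$ between $0$ and $s$ exactly once in each of the consecutive windows of $c$ steps. This is $(r,2)$-admissible.

The switching time $k$ is chosen at the start of the window, one ternary digit at a time. The $j$-th lowest digit rotates coordinate $j$ of $A^{-k}\mathbf 1$ by multiples of $2\pi/3$, and leaves the earlier coordinates unchanged. Hence every coordinate of $(u(k)-u(k-1))A^{-k}\mathbf 1$ can be placed within angle $\pi/3$ of the corresponding coordinate of $y$ at the start of the window.

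Lemma 8 then bounds the second moment of each coordinate of $y$ by $Cs^2$ at the starts of the windows. Within a window, the switch, the noise and the held input each contribute at most a further $Cs^2$ per coordinate of $x$. Thus $J\le Cns^2\le Cn/r$, whereas Lemma 7 gives the lower bound $n^2/(8\Lambda r)$. ∎

**Remark 2.** The base schedule in [1] transmits at equal intervals. Theorem 1 would be false with this restriction. Take $A=\operatorname{diag}(-1,1)$ and $B=(1,1)^\top$, and consider a policy with cost $J$ that transmits every $p\ge2$ steps. Let $\bar X$ and $\bar U$ be the upper long-run averages of $\mathbb Ex_1^2$ and $\mathbb Eu^2$ at the transmission times.

During a hold interval, the conditional mean of $x_1$ returns to its initial value at every even offset, and that of $x_2$ has slope $u$. Hence $\bar X\le2J$ and $\bar U\le12J/(p^2-1)$. Over the interval, $\mathbb Ex_1^2$ grows by at least $p-2\mathbb E|x_1u|$, so that $p\le2\sqrt{\bar X\bar U}$. It follows that $J\ge(p^2-1)/10$.

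In contrast, sending two deadbeat inputs followed by zero once every $3c$ steps is $(1/c,3)$-admissible and costs $O(c)$. Equal intervals therefore need a bandwidth factor of order at least $\sqrt c$, although $n=2$.

### 4.2 Actuator scheduling

**Theorem 4.** For every $n\ge2$, there are a plant of order $n$ in case (Z), with $2^n$ actuators, and a policy with one transmission per step and cost $J$, such that the following holds. For $1\le\Lambda\le n/2$, every policy with a deterministic schedule of rate at most $\Lambda$ has cost at least $nJ/(C\Lambda)$.

*Proof.* Let $A=I$, and let the columns of $B$ be the vectors in $\{-1,1\}^n$. At each step, select a column that has the signs of $x(k)$ and send it the value $-8$. Lemma 8, with $s=8$, applies to every coordinate and gives $J\le Cn$. Lemma 7 gives the lower bound $n^2/(8\Lambda)$. ∎

## 5 Summary and Outlook

We considered unconstrained linear-quadratic control with measured state and nondegenerate Gaussian noise. For token buckets of fixed depth $d\ge2$ and a fixed cost tolerance, the largest possible bandwidth saving of state-dependent over periodic scheduling is of order $n$. With that much extra bandwidth, periodic quadratic terminal costs and horizon one come within $1+\varepsilon$ of any co-design.

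The upper bounds are existence results: we did not bound the period or optimize $C_\varepsilon$. The lower bounds use an exponentially small token rate or exponentially many actuators. It remains open whether the logarithmic terms in Theorems 1 and 2 can be removed, and whether similar bounds hold under state and input constraints.
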